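\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{notation}{Notation}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\Ga}{\Gamma}
\newcommand{\pt}{\partial}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\e}{\varepsilon}
\newcommand{\df}{\,\mathrm d}
\newcommand{\mcA}{\mathcal A}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\bfseries A Direct Proof of Boundary Observability for Parabolic Equations with a Degenerate Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
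\maketitle

\begin{abstract}
We study the parabolic equation with diffusion matrix $\mathrm{diag}(1,\dots,1,x_N^\al)$, $0<\al<2$, on a bounded $C^2$ domain in $\{x_N>0\}$, with Dirichlet conditions in the variational sense. We give a short proof that the backward equation is observable, in any positive time, from the part of the boundary where the outer normal points upward. For $\al<1$ and convex $C^3$ domains, Yang and Guo obtained this result by approximating the domain. Here it follows from a single differential inequality for the degenerate equation itself. We also give a short, separate proof of their approximation theorem.
\end{abstract}

\section{Introduction}\label{S1}

Observability inequalities for parabolic equations are usually derived from Carleman estimates \cite{FI}. For degenerate equations, Cannarsa, Martinez and Vancostenoble established such estimates in one dimension \cite{CMV1}, and in two dimensions when the whole boundary degenerates \cite{CMV2}.

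When only a part of the boundary degenerates, the integrations by parts behind a Carleman estimate need justification, since solutions need not be in $H^2$ near that part. The shape design method \cite{GYZ,YZ} avoids the question by passing to smaller domains on which the equation is uniformly parabolic. Yang and Guo \cite{YG} applied it to the equation below, for $\al\in(0,1)$ and convex $C^3$ domains with a flat bottom. They prove a Carleman estimate on the smaller domains with uniform constants, show that the solutions and their normal derivatives converge, and finish by density. The range $\al\in[1,2)$ has since been treated on convex planar domains, again by shape design \cite{YGSZ}, and on a cylinder \cite{YZhou}.

The aim of this paper is a simpler proof of the results of \cite{YG}. We consider
\begin{equation}\label{forward}
\begin{cases}
\pt_t y-\Div(A\nabla y)=f, &\text{in } Q=\Om\times(0,T),\\
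y=0, &\text{on } \pt\Om\times(0,T),\\
y(0)=y^0, &\text{in } \Om,
\end{cases}
\end{equation}
and the backward equation
\begin{equation}\label{backward}
\begin{cases}
\pt_t y+\Div(A\nabla y)=0, &\text{in } Q,\\
y=0, &\text{on } \pt\Om\times(0,T),\\
y(T)=y^T, &\text{in } \Om.
\end{cases}
\end{equation}
Throughout, $N\ge2$, $T>0$, $\Om\subset\R^{N-1}\times(0,\infty)$ is a bounded domain with $C^2$ boundary, and
\[
A=\mathrm{diag}(1,\dots,1,x_N^\al),\qquad \al\in(0,2).
\]
The boundary condition means that $y(t)$ lies in the energy space $V$ defined in Section~\ref{S2}.

Two observations shorten the proof of observability. First, the only delicate integration by parts is a Rellich identity with multiplier $x_N\pt_N$. We need it only as an inequality, and it contains only the first derivative of the coefficient $x_N$. We may therefore replace $x_N$ by $(x_N-\e)_+$, discard the unobserved boundary term by its sign, and let $\e\to0$ by dominated convergence. The domain and the solution stay fixed. Second, with a weight that is singular at only one end of the time interval, the Carleman estimate becomes a differential inequality whose integral is the observability inequality. The argument uses no approximating equations, eigenfunctions, compact embeddings or Hardy inequality, and it treats all $L^2$ data at once.

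The ingredients have known sources. The multiplier identity goes back to Rellich \cite{Rellich}, and cutting off a multiplier near a singularity is a familiar device. The spatial weight $x_N^{2-\al}$ is that of \cite{CMV1,YG}. Differentiating the quadratic form of the symmetric part of the conjugated operator is the computation used in logarithmic convexity; see \cite[Lemma 2]{EKPV}, \cite{BP,Phung}, and \cite{EO} for a degenerate equation in one dimension. Carleman weights that stay finite at one end of the time interval appear in \cite{BEG}. Section~\ref{S3} adapts the usual error estimate for Galerkin approximations \cite{Thomee}. Our contribution is to combine these tools so that the degenerate problem can be handled directly.

\begin{notation}\label{N1}
Functions are real valued, and $(\cdot,\cdot)$ and $\|\cdot\|$ are the inner product and norm of $L^2(\Om)$. We write $\nu$ for the outer unit normal, $\nu_N=\nu\cdot e_N$, $\pt_N=\pt/\pt x_N$, and
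\[
\be=2-\al,\qquad h=\sup_{x\in\Om}x_N,\qquad Lv=\Div(A\nabla v),\qquad \Lambda v=2x_N\pt_Nv+v.
\]
The observed boundary is
\[
\Ga^+=\{x\in\pt\Om\colon A(x)\nu(x)\cdot e_N>0\}.
\]
At a boundary point with $x_N=0$ we have $\nu=-e_N$. Hence $\Ga^+=\{\nu_N>0\}$, and, since $\nu$ is continuous, $\Ga^+\subset\{x_N>\e_0\}$ for some $\e_0>0$.
\end{notation}

Under these standing assumptions we prove the following two theorems.

\begin{theorem}\label{T1}
Let $y^0\in C_0^\infty(\Om)$ and $f\in L^2(Q)$, and let $y$ be the weak solution of \eqref{forward}. For small $\de>0$, let $\Om_\de$ be an open set with $\Om\cap\{x_N>2\de\}\subset\Om_\de\subset\Om$. Let $y_\de$ be the weak solution of the same problem on $\Om_\de$ with the restricted data, and let $Ey_\de$ be its extension by zero. Then, as $\de\to0$,
\begin{align*}
Ey_\de&\to y &&\text{strongly in } C([0,T];L^2(\Om))\text{ and in } L^2(0,T;V),\\
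\pt_tEy_\de&\to\pt_ty &&\text{weakly in } L^2(Q),\\
\pt_\nu y_\de&\to\pt_\nu y &&\text{strongly in } L^2(\Ga^+\times(0,T)).
\end{align*}
\end{theorem}

\begin{theorem}\label{T2}
There is a constant $C>0$, depending only on $\al$, $T$ and $h$, such that for every $y^T\in L^2(\Om)$ the weak solution of \eqref{backward} satisfies
\begin{equation}\label{obs}
\int_\Om y^2(0)\df x\le C\iint_{\Ga^+\times(0,T)}|\pt_\nu y|^2\df S\df t .
\end{equation}
\end{theorem}

These statements contain Theorems 1.1 and 1.2 of \cite{YG}. The constant there may depend on a truncated domain $\Om_{\de_0}$, whose height is $h$. The equation cited in \cite[Theorem 1.2]{YG} is printed forward in time, but the datum $y^T$, the accompanying text and the proof all refer to the backward problem \eqref{backward}. Remark~\ref{R1} shows that this is the only possible reading.

Section~\ref{S2} sets up the spaces and proves the Rellich inequality. Section~\ref{S3} proves Theorem~\ref{T1} and is not used afterwards. Section~\ref{S4} derives the differential inequality, and Section~\ref{S5} integrates it to obtain Theorem~\ref{T2}.

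\section{Solution spaces}\label{S2}

Set
\[
a(u,v)=\int_\Om A\nabla u\cdot\nabla v\df x,\qquad a(v)=a(v,v),\qquad \|v\|_V^2=\|v\|^2+a(v).
\]
Let $V$ be the closure of $C_0^\infty(\Om)$ in the Hilbert space $\{v\in H^1_{\rm loc}(\Om)\colon \|v\|_V<\infty\}$. This is the space $H_0^1(\Om;w)$ of \cite{YG}. The nonnegative self-adjoint operator associated with the form $a$ is
\[
\mcA=-L,\qquad D(\mcA)=\{v\in V\colon Lv\in L^2(\Om)\},
\]
so that $(Lu,v)=-a(u,v)$ for $u\in D(\mcA)$ and $v\in V$. Since $x_N\le h^{\be/2}x_N^{\al/2}$, the operator $\Lambda$ is bounded from $V$ to $L^2(\Om)$.

\begin{lemma}\label{L1}
Let $v\in V$, $\lambda>0$, and $g=c_0+c_1x_N^\be$ with $c_0,c_1\in\R$. Then
\begin{gather}
(gv,\Lambda v)=-\int_\Om x_N(\pt_Ng)\,v^2\df x,\label{skew}\\
\lambda\|v\|^2\le\|x_N^{\al/2}\pt_Nv\|^2+\lambda^2\|x_N^{\be/2}v\|^2.\label{unc}
\end{gather}
\end{lemma}

\begin{proof}
We have $v\Lambda v=\pt_N(x_Nv^2)$. This gives \eqref{skew} for $v\in C_0^\infty(\Om)$, and both sides are continuous on $V$. The case $g=1$ reads $2(v,x_N\pt_Nv)=-\|v\|^2$. Since $\al+\be=2$, expanding $\|x_N^{\al/2}\pt_Nv+\lambda x_N^{\be/2}v\|^2\ge0$ now gives \eqref{unc}.
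\end{proof}

\subsection{Regularity and integration by parts}

We use the classical $H^2$ estimate \cite[Section 6.3.2, Theorem 4]{Evans}. If $\widetilde A\in C^1(\overline\Om)$ is uniformly elliptic, $u\in H_0^1(\Om)$ and $\Div(\widetilde A\nabla u)\in L^2(\Om)$, then $u\in H^2(\Om)$ and
\[
\|u\|_{H^2(\Om)}\le C\big(\|\Div(\widetilde A\nabla u)\|+\|u\|\big).
\]
For $\e>0$, fix a smooth function $\chi_\e$ of $x_N$ that equals $0$ for $x_N\le\e/2$ and $1$ for $x_N\ge\e$.

\begin{lemma}\label{L2}
Let $v\in V$ and $g\in L^2(\Om)$ satisfy $Lv=g$ in $\Om\cap\{x_N>\e/4\}$. Then $\chi_\e v\in H^2(\Om)\cap H_0^1(\Om)$ and $\|\chi_\e v\|_{H^2(\Om)}\le C_\e(\|g\|+\|v\|_V)$.
\end{lemma}

\begin{proof}
Multiplication by $\chi_\e$ is bounded from $V$ to $H_0^1(\Om)$. Let $\widetilde A$ be smooth, uniformly elliptic, and equal to $A$ for $x_N\ge\e/4$. Apply the $H^2$ estimate to
\[
\Div\big(\widetilde A\nabla(\chi_\e v)\big)=\chi_\e g+2A\nabla\chi_\e\cdot\nabla v+vL\chi_\e .\qedhere
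\]
\end{proof}

In particular, $\pt_\nu v\in L^2(\Ga^+)$ for $v\in D(\mcA)$, and we may define
\[
B(v)=\int_{\Ga^+}x_N\nu_N\,(A\nu\cdot\nu)\,|\pt_\nu v|^2\df S .
\]

\begin{lemma}[Rellich inequality]\label{L3}
For every $v\in D(\mcA)$,
\begin{equation}\label{rellich}
(Lv,\Lambda v)+\be\|x_N^{\al/2}\pt_Nv\|^2\le B(v).
\end{equation}
\end{lemma}

\begin{proof}
Let $m=(x_N-\e)_+$, with derivative $m'=\mathbf 1_{\{x_N>\e\}}$, and put
\[
F=2m(\pt_Nv)A\nabla v-m(A\nabla v\cdot\nabla v)e_N .
\]
The field $F$ does not change if $v$ is replaced by $\chi_\e v$, and $mA$ is Lipschitz. By Lemma~\ref{L2}, $F\in W^{1,1}(\Om)$, and $\nabla v=(\pt_\nu v)\nu$ on $\pt\Om\cap\{x_N>\e\}$. In $\Div F$ the two terms $\pm2mA\nabla v\cdot\nabla\pt_Nv$ cancel, and we find
\begin{align*}
\Div F&=2m(\pt_Nv)Lv+\Big(2m'-\al\frac m{x_N}\Big)x_N^\al|\pt_Nv|^2-m'A\nabla v\cdot\nabla v &&\text{in }\Om,\\
F\cdot\nu&=m\nu_N(A\nu\cdot\nu)|\pt_\nu v|^2 &&\text{on }\pt\Om .
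\end{align*}
Since $0\le m\le x_N$, and $\nu_N\le0$ outside $\Ga^+$, the divergence theorem gives $\int_\Om\Div F\df x\le B(v)$.

The functions $m'$ and $m/x_N$ take values in $[0,1]$ and tend to $1$ in $\Om$ as $\e\to0$. The functions $x_N(\pt_Nv)Lv$ and $A\nabla v\cdot\nabla v$ are integrable. By dominated convergence,
\[
(Lv,2x_N\pt_Nv)+(2-\al)\|x_N^{\al/2}\pt_Nv\|^2-a(v)\le B(v).
\]
This is \eqref{rellich}, because $-a(v)=(Lv,v)$.
\end{proof}

\subsection{Weak solutions}

A weak solution of \eqref{forward} is a function $y\in L^2(0,T;V)\cap H^1(0,T;V')$ such that $y(0)=y^0$ and, for almost every $t$,
\[
\langle\pt_ty,v\rangle+a(y,v)=(f,v)\qquad\text{for all }v\in V.
\]
Weak solutions of \eqref{backward} are defined by reversing time. We recall three facts that hold for every densely defined, closed, nonnegative symmetric form. They follow from Lions' theorem and the spectral theorem; see \cite[Chapter XVIII]{DL} and \cite[Theorems 7.7 and 10.9]{Brezis}.
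\begin{itemize}
\item[(i)] For $y^0\in L^2(\Om)$ and $f\in L^2(Q)$ there is exactly one weak solution.
\item[(ii)] If $y^0\in V$, then $\pt_ty\in L^2(Q)$ and $\|\pt_ty\|_{L^2(Q)}^2\le a(y^0)+\|f\|_{L^2(Q)}^2$.
\item[(iii)] If $f=0$, then $y(t)=e^{-t\mcA}y^0$. This function belongs to $C^\infty((0,\infty);D(\mcA))$ and satisfies $\|y(t)\|\le\|y^0\|$ and $a(y(t))\le\|y^0\|^2/t$.
\end{itemize}
The same definitions and facts apply on any open subset of $\Om$.

\section{Shape design}\label{S3}

Extension by zero identifies the energy space of $\Om_\de$ with the closure $V_\de$ of $C_0^\infty(\Om_\de)$ in $V$. Let $P_\de$ be the orthogonal projection of $V$ onto $V_\de$. Each function in $C_0^\infty(\Om)$ lies in $V_\de$ for small $\de$, so $P_\de v\to v$ in $V$ for every $v\in V$.

\begin{proof}[Proof of Theorem \ref{T1}]
Take $\de$ so small that $y^0\in V_\de$. Put $d=Ey_\de-y$ and $r=P_\de y-y$. Then $r\to0$ in $L^2(0,T;V)$ by dominated convergence. By (ii), $\|\pt_td\|_{L^2(Q)}\le K$ with $K$ independent of $\de$.

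For almost every $t$ we have $(\pt_td,v)+a(d,v)=0$ for all $v\in V_\de$. Choosing $v=d-r\in V_\de$ gives
\[
\frac12\frac{\mathrm d}{\mathrm dt}\|d\|^2+a(d)=(\pt_td,r)+a(d,r)\le\|\pt_td\|\,\|r\|+\frac12a(d)+\frac12a(r).
\]
Since $d(0)=0$, it follows that for all $t\in[0,T]$,
\[
\|d(t)\|^2+\int_0^ta(d)\df\tau\le2K\|r\|_{L^2(Q)}+\int_0^Ta(r)\df\tau .
\]
The right side tends to $0$, which proves the first assertion. The second follows because $\pt_td$ is bounded in $L^2(Q)$ and $d\to0$.

If $8\de<\e_0$, then $Ld=\pt_td$ in $\Om\cap\{x_N>\e_0/4\}$. By Lemma~\ref{L2}, $\chi_{\e_0}d$ is bounded in $L^2(0,T;H^2(\Om))$. It also tends to $0$ in $L^2(0,T;H^1(\Om))$. Now apply the trace inequality \cite[Theorem 1.5.1.10]{Grisvard}
\begin{equation}\label{trace}
\|g\|_{L^2(\pt\Om)}^2\le C\|g\|\,\|g\|_{H^1(\Om)},\qquad g\in H^1(\Om),
\end{equation}
to the components of $\nabla(\chi_{\e_0}d)$, and integrate in time. This proves the third assertion.
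\end{proof}

\section{Carleman estimates}\label{S4}

Let $y$ solve \eqref{backward} with $y^T\in L^2(\Om)$, and put $u(t)=y(T-t)=e^{-t\mcA}y^T$, so that $u_t=Lu$. Define
\[
\eta=\frac{x_N^\be}{\be},\qquad \ga=1+\frac{h^\be}{\be},\qquad k=\frac{8(T+\ga)}{\be},\qquad \Theta(t)=\frac k{t^2}.
\]
For a constant $\mu\ge0$, to be chosen in Section~\ref{S5}, set
\[
\xi=\Theta(\ga-\eta)+\mu t,\qquad z=e^{-\xi}u,\qquad 0<t\le T.
\]
Note that $\xi\ge\Theta$. Since $A\nabla\eta=x_Ne_N$, we have $L\eta=1$ and $A\nabla\eta\cdot\nabla\eta=x_N^\be$. The product rule then gives, in the sense of distributions,
\begin{equation}\label{zeq}
z_t=Lz+Wz-\Theta\Lambda z,\qquad W=\Theta^2x_N^\be-\Theta'(\ga-\eta)-\mu .
\end{equation}

Multiplication by $\eta$ is a bounded operator on $V$, because it preserves $C_0^\infty(\Om)$ and both $\eta$ and $A\nabla\eta\cdot\nabla\eta$ are bounded. Hence multiplication by $e^{-\xi(t)}$ is a bounded operator on $V$ that depends smoothly on $t$. By (iii), $z\in C^1((0,T];V)$. Equation \eqref{zeq} now shows that $z(t)\in D(\mcA)$ for each $t\in(0,T]$. We study the $C^1$ function
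\[
J(t)=a(z(t))-(W(t)z(t),z(t)).
\]

\subsection{Computation}

Differentiating and then using \eqref{zeq}, we obtain
\begin{align*}
J'&=-2(Lz+Wz,z_t)-(W_tz,z)\\
&=-2\|Lz+Wz\|^2+2\Theta(Lz,\Lambda z)+2\Theta(Wz,\Lambda z)-(W_tz,z).
\end{align*}
Drop the first term, apply \eqref{rellich} to the second, and apply \eqref{skew} with $g=W(t)$ to the third. This gives
\begin{equation}\label{Jprime}
J'\le2\Theta B(z)-2\be\Theta\|x_N^{\al/2}\pt_Nz\|^2-\int_\Om\big(W_t+2\Theta x_N\pt_NW\big)z^2\df x .
\end{equation}
Here $W_t=2\Theta\Theta'x_N^\be-\Theta''(\ga-\eta)$ and $x_N\pt_NW=(\be\Theta^2+\Theta')x_N^\be$, so
\begin{equation}\label{pot}
W_t+2\Theta x_N\pt_NW=(2\be\Theta^3+4\Theta\Theta')x_N^\be-\Theta''(\ga-\eta).
\end{equation}

\subsection{Estimation}

By the choice of $k$,
\[
4\Theta\Theta'=-\frac{8t}k\Theta^3\ge-\be\Theta^3,\qquad \Theta''(\ga-\eta)\le\frac{6\ga}k\Theta^2\le\be\Theta^2 .
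\]
Thus \eqref{pot} is at least $\be\Theta^3x_N^\be-\be\Theta^2$, and \eqref{Jprime} yields
\[
J'\le2\Theta B(z)-\be\Theta\Big(2\|x_N^{\al/2}\pt_Nz\|^2+\Theta^2\|x_N^{\be/2}z\|^2-\Theta\|z\|^2\Big).
\]
The bracket is nonnegative by \eqref{unc} with $\lambda=\Theta$. On $\Ga^+$ we have $u=0$, so $\pt_\nu z=e^{-\xi}\pt_\nu u$ there. Consequently $2\Theta B(z)\le2\Theta e^{-2\Theta}B(u)\le B(u)$. We have proved the following Carleman estimate in differential form.

\begin{proposition}\label{P1}
For every $y^T\in L^2(\Om)$ and every $\mu\ge0$,
\[
J'(t)\le B(u(t)),\qquad 0<t\le T.
\]
\end{proposition}

\section{Observability}\label{S5}

\begin{proof}[Proof of Theorem \ref{T2}]
Choose
\[
\mu=1+\Theta(T)^2h^\be+\ga|\Theta'(T)| .
\]
Then $W(T)\le-1$ in $\Om$. Since $u(T)=y(0)$, it follows that
\[
J(T)\ge\|z(T)\|^2\ge e^{-2\ga\Theta(T)-2\mu T}\|y(0)\|^2 .
\]
At the other end of the interval, we use $|W|\le Ct^{-4}$ and
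\[
a(z)\le2e^{-2\Theta}\big(a(u)+\Theta^2h^\be\|u\|^2\big).
\]
Together with (iii), these give $|J(t)|\le Ct^{-4}e^{-2k/t^2}\|y^T\|^2$, so $J(t)\to0$ as $t\to0$. Integrating Proposition~\ref{P1}, we conclude that
\[
\|y(0)\|^2\le e^{2\ga\Theta(T)+2\mu T}\int_0^TB(y(t))\df t ,
\]
where the integral may be infinite. Finally, $x_N\nu_N(A\nu\cdot\nu)\le h\max\{1,h^\al\}$ on $\Ga^+$. Hence \eqref{obs} holds with
\[
C=h\max\{1,h^\al\}\,e^{2\ga\Theta(T)+2\mu T},
\]
which depends only on $\al$, $T$ and $h$.
\end{proof}

\begin{remark}\label{R1}
Inequality \eqref{obs} fails for the forward problem. Take $0\ne\psi\in C_0^\infty(\Om)$, $y_n^0=\psi\cos(nx_1)$ and $y_n=e^{-t\mcA}y_n^0$. Then $\|y_n^0\|^2\to\|\psi\|^2/2$. One integration by parts gives $\|y_n^0\|_{V'}=O(1/n)$, so $y_n\to0$ in $L^2(Q)$ by the spectral theorem.

Let $\zeta$ be smooth, equal to $1$ near $\overline{\Ga^+}$, and equal to $0$ on $\supp\psi$ and near $\{x_N=0\}$. Since $y_n$ is bounded in $L^2(0,T;V)$, the function $\zeta y_n$ solves \eqref{forward} with zero initial datum and a source bounded in $L^2(Q)$. By (ii) and Lemma~\ref{L2}, it is bounded in $L^2(0,T;H^2(\Om))$. By interpolation it tends to $0$ in $L^2(0,T;H^1(\Om))$. Then \eqref{trace} gives $\pt_\nu y_n\to0$ in $L^2(\Ga^+\times(0,T))$.
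\end{remark}

\begin{thebibliography}{99}

\bibitem{BEG} M. Badra, S. Ervedoza and S. Guerrero, Local controllability to trajectories for non-homogeneous incompressible Navier--Stokes equations, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 33 (2016), 529--574.

\bibitem{BP} C. Bardos and K. D. Phung, Observation estimate for kinetic transport equations by diffusion approximation, \emph{C. R. Math. Acad. Sci. Paris}, 355 (2017), 640--664.

\bibitem{Brezis} H. Brezis, \emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}, Springer, 2011.

\bibitem{CMV1} P. Cannarsa, P. Martinez and J. Vancostenoble, Carleman estimates for a class of degenerate parabolic operators, \emph{SIAM J. Control Optim.}, 47 (2008), 1--19.

\bibitem{CMV2} P. Cannarsa, P. Martinez and J. Vancostenoble, Global Carleman estimates for degenerate parabolic operators with applications, \emph{Mem. Amer. Math. Soc.}, 239 (2016), no. 1133.

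\bibitem{DL} R. Dautray and J.-L. Lions, \emph{Mathematical Analysis and Numerical Methods for Science and Technology}, Vol. 5, Springer, 1992.

\bibitem{EO} H. El Baggari and I. Ouelddris, Logarithmic convexity and impulse approximate controllability for degenerate parabolic equations with Robin boundary conditions, arXiv:2505.03663.

\bibitem{EKPV} L. Escauriaza, C. E. Kenig, G. Ponce and L. Vega, Hardy's uncertainty principle, convexity and Schr\"odinger evolutions, \emph{J. Eur. Math. Soc.}, 10 (2008), 883--907.

\bibitem{Evans} L. C. Evans, \emph{Partial Differential Equations}, 2nd ed., American Mathematical Society, 2010.

\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{Grisvard} P. Grisvard, \emph{Elliptic Problems in Nonsmooth Domains}, Pitman, 1985.

\bibitem{GYZ} B.-Z. Guo, D.-H. Yang and J. Zhong, A shape design approximation for degenerate partial differential equations and its application, arXiv:2605.02783.

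\bibitem{Phung} K. D. Phung, Carleman commutator approach in logarithmic convexity for parabolic equations, \emph{Math. Control Relat. Fields}, 8 (2018), 899--933.

\bibitem{Rellich} F. Rellich, Darstellung der Eigenwerte von $\Delta u+\lambda u=0$ durch ein Randintegral, \emph{Math. Z.}, 46 (1940), 635--636.

\bibitem{Thomee} V. Thom\'ee, \emph{Galerkin Finite Element Methods for Parabolic Problems}, 2nd ed., Springer, 2006.

\bibitem{YGSZ} D.-H. Yang, M. Gu, G. Shokor and Y. Zhou, A class of degenerate parabolic equations with mixed Dirichlet--Neumann boundary conditions and applications, arXiv:2611.36971.

\bibitem{YG} D.-H. Yang and B.-Z. Guo, Shape design for degenerate parabolic equations with degenerate boundaries and its application to boundary observability, arXiv:2605.19599.

\bibitem{YZ} D.-H. Yang and J. Zhong, Shape design for a class of degenerate parabolic equations with boundary point degeneracy and its application to boundary observability, arXiv:2603.25028.

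\bibitem{YZhou} D.-H. Yang and Y. Zhou, A class of degenerate parabolic equations with degenerate boundaries and their application to observability, arXiv:2612.16582.

\end{thebibliography}

\end{document}
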